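# When Do Complaints Prove That an Attribute Is a Proxy? Sharp Thresholds and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a protected attribute is unobserved, complaints about a classifier can be used to search for its proxies. We ask when complaints *prove* that an attribute is a proxy, in the sense that it is one in every causal model consistent with all conditional independence tests. For random causal graphs with $n$ attributes and edge probability $p$, we find two sharp thresholds. Population data alone certify all proxies up to $p=\log n/n$. Complaints raise this threshold to its square root, $p=\sqrt{\log n/n}$, and no further. Beyond each threshold we determine which proxies remain certified. A polynomial time algorithm attains the second threshold and makes no false accusation on any graph. For arbitrary graphs, certification is coNP-complete, and the smallest consistent number of proxies is NP-hard to approximate within $n^{1-\epsilon}$.

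**Keywords:** causal fairness; proxy attributes; selection bias; random graphs

## 1. Introduction

Audits of automated decisions often proceed without access to race, gender or age. The auditor must then look for proxies, the attributes on which the protected attribute acts directly. Galhotra, Shanmugam, Sattigeri and Varshney [1] proposed to find them by comparing conditional independence (CI) tests on the population with the same tests on a set of complaints. Complainants share a value of the protected attribute, so some dependencies disappear among them. However, complaints are also a selected sample, and selection creates dependencies of its own.

**Example 1.** *A regulator studies complaints about a tenant screening model and declares one of its inputs a proxy. The vendor replies with a second causal graph. It agrees with every CI test on both datasets, and in it the input is not a proxy. When does such a reply exist?*

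We call a proxy *certified* if no such reply exists. Certification lets us measure what complaints add to population data, independently of any algorithm.

**Contributions.**

1. We give an algorithm that uses $O(n^4)$ CI tests and outputs only certified proxies, on every graph (Theorem 1).
2. In the Erdős–Rényi model considered in [1], we determine which proxies are certified without complaints (Theorem 2) and with them (Theorem 3). The algorithm finds all of the latter.
3. We deduce the thresholds $\log n/n$ and $\sqrt{\log n/n}$, both with constant exactly one (Corollary 1). The analysis in [1] concerns $p=o(n^{-1/2})$ and has no converse.
4. We show that, unless P = NP, no efficient algorithm finds all certified proxies on all graphs, even when it is given one consistent model (Theorem 4).

## 2. Problem Setup

Table 1 lists the notation. Logarithms are natural, and each attribute counts as its own ancestor and descendant.

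**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $V$, $G$ | The $n$ observed attributes and their causal DAG |
| $S$, $F$ | Unobserved protected attribute and complaint flag |
| $C\subseteq V$ | Proxies, the children of $S$ |
| $W\subseteq V$ | Attributes read by the auditor, directly or through the classifier |
| $D$, $D'$ | Population and complaint datasets |
| $\mathrm{fa}(v)$, $\mathrm{An}(\cdot)$ | The family $\{v\}\cup\mathrm{Pa}(v)$; ancestors in $G$ |
| $R(U)$ | The union of $\mathrm{fa}(c)$ over $c\in C\cap U$ |

**Models and tests.** A *model* is a triple $M=(G,C,W)$. Extend $G$ by a root $S$ that points to $C$, and a sink $F$ with parents $W\cup\{S\}$. As in [1], the data are faithful and a complaint fixes the value of $S$. Thus $x\perp_D y\mid Z$ means d-separation given $Z\subseteq V$, and $x\perp_{D'}y\mid Z$ means d-separation given $Z\cup\{S,F\}$. Tests are answered without error.

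**Definition 1** (Certified proxy). *A model* explains *a dataset if it gives the same answer as the true model to every test on that dataset. An* explanation *is a model that explains both datasets. An attribute is* certified *if it is a proxy in every explanation. It is* $D$-certified *if it is a proxy in every model that explains $D$.*

The true model is an explanation, so every certified attribute is a true proxy.

**Graphical form of the tests.** A set $U$ is *ancestral* if $\mathrm{An}(U)=U$. Its moral graph is obtained by making $\mathrm{fa}(v)$ a clique for each $v\in U$. Let $H_D(U)$ be this graph with $R(U)$ also made a clique. For $U\supseteq W$, let $H_{D'}(U)$ be the moral graph with $W$ also made a clique.

**Lemma 1.**

*(a) $x\perp_D y\mid Z$ iff $Z$ separates $x$ from $y$ in $H_D(\mathrm{An}(\{x,y\}\cup Z))$. The same holds for $D'$ with $H_{D'}(\mathrm{An}(\{x,y\}\cup Z\cup W))$.*

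*(b) For ancestral $U$, two attributes $x,y\in U$ are nonadjacent in $H_D(U)$ iff $x\perp_D y\mid U\setminus\{x,y\}$. The same holds for $D'$ when $W\subseteq U$.*

*(c) Let $v$ be a sink of an ancestral set $U$. Its closed neighborhood in $H_D(U)$ is $R(U)$ if $v\in C$, and $\mathrm{fa}(v)$ otherwise.*

**Proof.** d-separation is separation in the moral graph of the ancestors of all variables in the statement [2]. In a population test, $F$ is not such an ancestor. The vertex $S$, if present, is not conditioned on, so it can be replaced by a clique on its neighbors $R(U)$. In a complaint test, $S$ and $F$ are conditioned on and can be deleted, leaving the clique on $W$. This gives (a), and (b) is a special case. For (c), a sink belongs to no family in $U$ except its own. □

## 3. Problem Statement and Solution Approach

We first give one reason for a proxy to be certified and one way for it to escape. We then design an algorithm, analyze random graphs, and turn to the worst case.

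**Problem 1.** *Given the answers to CI tests on $D$ and $D'$, find the certified attributes.*

Consider the graph $x\to c\to d\leftarrow y$ with $C=\{c,d\}$.

1. Let $W=\emptyset$. Then $x$ and $d$ are dependent in $D$ given any set, while $x\perp_{D'}d\mid c$. Yet $x$ is not a proxy. A vanishing dependence therefore need not implicate both endpoints. This contradicts Lemma 2 of [1], and we use none of that paper's results.
2. Add a common child $z$ of all four attributes and let $W=\{z\}$. Every complaint test now reports dependence. Adding $x\to d$ and setting $C=\emptyset$ changes no answer in either dataset.

Two attributes are *comparable* if one is an ancestor of the other. A *private parent* of a proxy $c$ is a non-proxy whose only proxy child is $c$.

**Lemma 2.** *If two incomparable proxies $c,d$ each have a private parent, then both are $D$-certified.*

**Proof.** Let $x$ be a private parent of $c$, and let $U=\mathrm{An}(\{x,d\})$. Then $c\notin U$, so $x\notin R(U)$. Also $d$ is a sink of $U$. By Lemma 1, $x\perp_D d\mid U\setminus\{x,d\}$. In contrast, the pairs $x,c$ and $c,d$ are dependent in every population test.

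Now work in any model that explains $D$. If $c$ were an ancestor of $d$ there, Lemma 1(b) would give the path $x-c-d$ in $H_D(\mathrm{An}(U))$, contradicting the independence above. By symmetry, $c$ and $d$ are incomparable in this model. They are sinks of $\mathrm{An}(\{c,d\})$ and adjacent in its graph $H_D$, so both are proxies by Lemma 1(c). □

**Lemma 3.** *Let $c$ be a proxy comparable with every other proxy. Let $T$ consist of $c$ and the minimal proxies among its proper descendants. Remove $c$ from $C$, and enlarge the family of each $d\in T$ to the original set $R(\mathrm{An}(d))$. The new model explains $D$. It also explains $D'$ if each enlarged family is a clique of the original graph $H_{D'}(\mathrm{An}(W))$.*

**Proof.** Each added edge points from an ancestor to a descendant, so the ancestral sets are unchanged. Fix one, $U$. The enlarged families of its members lie in the original $R(U)$, so $H_D(U)$ gains no edge. It remains to check that the original $R(U)$ is still a clique.

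- If $c\notin U$, nothing in $U$ has changed.
- If $U$ contains a proxy that properly descends from $c$, then it contains a member of $T\setminus\{c\}$. The new family of that proxy contains $\mathrm{fa}(c)$, so $R(U)$ is unchanged.
- Otherwise, $R(U)=R(\mathrm{An}(c))$, which is the new family of $c$.

Under the additional hypothesis, $H_{D'}(U)$ is also unchanged for every ancestral $U\supseteq W$. Lemma 1(a) finishes the proof. □

### 3.1. A Certifying Algorithm

For $v\in U$, define
$$B_U(v)=\{v\}\cup\{u\in U\setminus\{v\}:u\not\perp_D v\mid U\setminus\{u,v\}\}.$$
Algorithm 1 deletes attributes using population tests. It then checks the recorded sets against the complaints.

**Algorithm 1** Proxy certification.

1. Set $U=V$. While possible, choose $v\in U$ by one of the following rules, using (ii) only if no attribute satisfies (i).
   - (i) Some $x,y\in U\setminus\{v\}$ satisfy $x\perp_D y\mid U\setminus\{x,y,v\}$ and $x\not\perp_D y\mid U\setminus\{x,y\}$.
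   - (ii) $|B_U(v)|\le2$.

   Record $U_v=U$ and $B(v)=B_U(v)$, and delete $v$ from $U$. Call $v$ *firm* if it was deleted by rule (i).
2. Consider all distinct firm $d,x,y$ with $x,y\in B(d)$ such that $x\perp_{D'}y\mid U_g\setminus\{x,y\}$ for some recorded $U_g\ni d$. For each such triple:
   - Output $d$.
   - Call a deleted $e\in U_d\setminus\{d\}$ a *candidate* if $B(e)\subseteq B(d)$ and $B(e)$ meets $\{x,y\}$. If there is exactly one candidate, output it too.

**Theorem 1.** *On every model, Algorithm 1 runs in polynomial time, uses $O(n^4)$ tests, and outputs only certified attributes.*

**Proof.** Each deletion takes $O(n^3)$ tests, and Step 2 takes $O(n^3)$ tests in total.

Fix any explanation $(G,C,W)$. Call $v$ *pendant* in $U$ if, within $U$, it has no parent and exactly one child, and that child has no other parent. We prove two claims by induction:

- population tests inside $U$ agree with the induced model $(G[U],C\cap U)$;
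- each attribute is a sink or pendant when deleted.

Apply Lemma 1 to the induced model, and suppose $v$ has a child $u\in U$. The two tests in rule (i) are then read in the same graph, where enlarging a separator preserves separation. So (i) cannot hold. Moreover, $B_U(v)$ contains the parents and children of $v$ and the parents of $u$, so (ii) forces $v$ to be pendant.

Deleting a sink preserves the first claim, because the remaining set is ancestral in $G[U]$. A pendant non-proxy lies on no path between other attributes. If a pendant $v$ is a proxy, then $C\cap U\subseteq B_U(v)=\{u,v\}$, so neither $v$ nor $S$ lies on such a path. A pendant attribute also descends from no other attribute of $U$. Its deletion therefore preserves all remaining d-separations.

Now take a triple from Step 2. If $x$ and $y$ were both parents of $d$, they would be dependent in $D'$ given any set containing $d$. Hence some $z\in\{x,y\}$ lies in $B(d)\setminus\mathrm{fa}(d)$. Since $d$ is firm, it was deleted as a sink. Lemma 1(c) gives $d\in C$, and $z\in\mathrm{fa}(e)$ for a proxy $e\in U_d\setminus\{d\}$.

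The attribute $z$ was also deleted as a sink. So either $e=z$, or $e$ was deleted while its parent $z$ was present. In both cases $e$ was deleted as a sink, and Lemma 1(c) gives $z\in B(e)\subseteq B(d)$. Thus some candidate is a proxy in this explanation. A unique candidate is therefore certified. □

### 3.2. Erdős–Rényi Graphs

Let $V=\{1,\dots,n\}$, and include each edge $u\to v$ with $u<v$ independently with probability $p$. The order is unknown to the analyst, and explanations may use any DAG. "W.h.p." means with probability tending to one.

**Assumption 1.** *We have $np\to\infty$ and $p\le1-\delta$ for a fixed $\delta>0$. The sets $C$ and $W$ do not depend on the edges. There is a fixed number $k\ge2$ of proxies, with $c_i/n\to t_i$ and $0<t_1<\dots<t_k$. Further, $|W|=o(n)$ and $\max W/n\to\omega\notin\{t_1,\dots,t_k\}$, where $\max\emptyset=0$. The following limits exist in $[0,\infty]$:*
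$$\mu=\lim\frac{np}{\log n},\qquad \lambda=\lim\frac{np^2}{\log n}.$$

**Theorem 2.** *Let $\Delta_i=\min_{j\ne i}|t_i-t_j|$. W.h.p., $c_i$ is $D$-certified if $\mu\Delta_i<1$, and is not $D$-certified if $\mu\Delta_i>1$.*

**Theorem 3.** *Let $i^+=\min(i+1,k)$. The following hold w.h.p.*

*(a) If $\lambda(\omega-t_{i^+})<1$, then Algorithm 1 outputs $c_i$. This includes every density when $t_{i^+}>\omega$.*

*(b) If $\lambda(\omega-t_{i^+})>1$, then $c_i$ is not certified.*

*(c) If $\lambda(\omega-t_k)>1$, then some explanation has no proxies.*

As the density grows, proxies are lost in causal order, the last two together. In case (c), the tests cannot refute the claim that $S$ affects no attribute, and hence that every classifier is interventionally fair.

The proofs use three lemmas. By passing to subsequences, we may assume that each of the inequalities $np>\log^2n$ and $np^2>1$ holds for all $n$ or for none. Put $\varepsilon=t_1/2$, call $v$ *late* if $v\ge\varepsilon n$, and write $R=R(V)$. We use Chernoff bounds and the inequality $1-p\ge e^{-p/\delta}$ without comment.

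The first lemma concerns the known reachability transition of random DAGs [3]. We prove the form that we need.

**Lemma 4.** *(a) Let $(v-u)/n\to\tau>0$. W.h.p., $u\in\mathrm{An}(v)$ if $\mu\tau>1$, and $u\notin\mathrm{An}(v)$ if $\mu\tau<1$.*

*(b) If $np^2>1$ and $\eta>0$ is fixed, then w.h.p. $u\in\mathrm{An}(v)$ for all pairs with $v-u\ge\eta n$.*

**Proof.** (a) If $\mu\tau<1$, the expected number of directed paths is $p(1+p)^{v-u-1}\le n^{-1+\mu\tau+o(1)}\to0$.

If $\mu\tau>1$, scan the attributes after $u$. When $u$ has $r$ descendants so far, the wait for the next one is geometric with mean at most $1+1/(rp)$. Let $N=\lceil\sqrt{n/p}\rceil=o(n)$. The time to reach $N$ descendants has mean at most $N+(1+\log N)/p\le(1/\mu+o(1))n$. Its variance is $O(p^{-1}\log n+p^{-2})=o(n^2)$. So w.h.p. $N$ descendants precede $v$, and one of them is a parent of $v$ because $Np\to\infty$.

(b) Except with probability $e^{-\Omega(np)}$, the attribute $u$ has $\Omega(np)$ children in the first half of $(u,v)$, and $v$ has $\Omega(np)$ parents in the second half. An edge joins these sets except with probability $e^{-\Omega(n^2p^3)}$. Both errors are $e^{-\Omega(\sqrt n)}$, so a union bound applies. □

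Call two parents of $v$ a *good pair* if they are nonadjacent, have no common child before $v$, and do not both lie in $R(\{1,\dots,v-1\})$.

**Lemma 5.** *The following hold w.h.p.*

*(a) Every proxy has at least two parents. Every late non-proxy in $R$ has at least two parents outside $R$.*

*(b) Every late attribute with at least two parents has a good pair. If $np>\log^2n$, every late attribute has a good pair.*

**Proof.** (a) The first claim follows from $np\to\infty$. A late non-proxy $e$ lies in $R$ with probability at most $kp$. Independently, each earlier non-proxy is a parent of $e$ outside $R$ with probability at least $p\delta^k$. The expected number of failures is at most $knp\,e^{-\Omega(np)}\to0$.

(b) We show that a fixed late $v$ fails with probability $o(1/n)$.

*Suppose $np\le\log^2n$.* The probability that $v$ has two proxy parents is $O(p^2)$. Condition on a parent set with at most one proxy. A given pair of parents is not good with probability at most $\beta=p+np^2+kp=O((np)^2/n)$. These events are independent for disjoint pairs, since each depends only on edges leaving the pair. The failure probability is therefore at most
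$$O(p^2)+\beta^2+\beta\Pr(|\mathrm{Pa}(v)|\le3)=o(1/n),$$
because the last probability is $e^{-\Omega(np)}$.

*Suppose $np>\log^2n$.* Except with probability $o(1/n)$, the last parent $y$ of $v$ exists and exceeds $v/2$. Let $r$ count the children of $y$ in $(y,v)$. Thinning the geometric gap gives
$$\Pr(r\ge j)\le\left(\frac{1-p}{2-p}\right)^j\le(1-p)^{j(1+\gamma/p)},\qquad\gamma=\delta\log(1+\delta).$$
For $\theta=(\log n)^{3/2}/(np)$, it follows that $\Pr((1-p)^r<\theta)\le\theta^{1+\gamma/p}$. This is $o(1/n)$ in each of three ranges:

- for $p\le n^{-1/2}$, we have $\theta\le1/2$ and the exponent is at least $\gamma\sqrt n$;
- for $n^{-1/2}<p\le\gamma/2$, we have $\theta\le n^{-0.4}$ and the exponent is at least $3$;
- for $p>\gamma/2$, we have $\theta=n^{-1+o(1)}$ and the exponent is at least $1+\gamma$.

Now assume $(1-p)^r\ge\theta$. A non-proxy $x\le v/2$ forms a good pair with $y$ if it points to $v$ but not to $y$, to those $r$ children, or to any proxy before $v$. These events are independent over $x$, and each has probability at least $p\theta\delta^{k+1}$. All of them fail with probability $\exp(-\Omega(\log^{3/2}n))=o(1/n)$. □

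A *split pair* for proxies $c,d$ consists of a private parent $x$ of $c$ and a private parent $y$ of $d$ that are late, nonadjacent and outside $W$.

**Lemma 6.** *Let $c<d$ be proxies.*

*(a) Suppose $\lambda<\infty$, $d\le L\le n$ and $\lambda\limsup(L-d)/n<1$. W.h.p. some split pair has no common child in $\{1,\dots,L\}$.*

*(b) Suppose $\lim d/n>\omega$. W.h.p. there is a split pair whose common children are all proper descendants of $d$.*

**Proof.** Expose the edges into $C$. W.h.p. the set $X$ of late private parents of $c$ outside $W$ has size $\Theta(np)$. No proxy is a common child of a split pair.

(a) Choose $\eta>0$ with $\eta n<d-c$ and $\lambda(\limsup(L-d)/n+\eta)<1$. W.h.p. the set $Y$ of private parents of $d$ in $(d-\eta n,d)\setminus W$ has size $\Theta(np)$. Let $N$ count the pairs in $X\times Y$ with the required property. A pair $(x,y)$ is counted with probability $(1-p)(1-p^2)^{m_y}$, where $m_y$ is the number of non-proxies in $(y,L]$. Hence
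$$\mathbb EN\ge\Omega(n^2p^2)\exp\big(-(1+o(1))p^2(L-d+\eta n)\big).$$
If $np^2\le1$, this is $\Omega(n^2p^2)$. Otherwise $n^2p^2>n$, and the exponential is at least $n^{-a}$ for a constant $a<1$. In both cases $\mathbb EN\to\infty$.

Disjoint pairs give independent events. For two pairs that share an attribute, each potential common child of both pairs contributes $1-2p^2+p^3$ in place of $(1-p^2)^2$. At most one further factor $1-p^2$ is lost. Their joint probability is thus $1+O(p^2+np^3)=1+o(1)$ times the product of their probabilities. Therefore $\mathbb EN^2\le\mathbb EN+(1+o(1))(\mathbb EN)^2$, and $N>0$ w.h.p.

(b) Write $O_P$ for a bound in probability. The last private parent $y$ of $d$ satisfies $d-y=O_P(1/p)$, so w.h.p. it follows $c$ and all of $W$. Expose the edges leaving $\{d,\dots,n\}$. By the scan in Lemma 4, the expected number of attributes after $d$ that do not descend from it is at most
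$$\sum_{j\ge1}\frac{(1-p)^j}{1-(1-p)^j}\le p^{-2}.$$
So $O_P(p^{-2})$ non-proxies after $y$ fail to descend from $d$, and $y$ has $r=O_P(1/p)$ children among them. Each $x\in X$ independently avoids $y$ and these children with probability $(1-p)^{r+1}\ge e^{-(r+1)p/\delta}$. Since $|X|\to\infty$, some $x$ does so w.h.p. □

**Proof of Theorem 2.** W.h.p. every proxy has a private parent. If $\mu\Delta_i<1$, Lemma 4(a) gives a proxy incomparable with $c_i$, and Lemma 2 applies. If $\mu\Delta_i>1$, then $c_i$ is comparable with every proxy, and Lemma 3 applies. □

**Proof of Theorem 3.** We prove (a) in three steps, working in the true model on the events of Lemma 5.

*Deletions.* Only sinks and pendant attributes are deleted. An attribute with at least two parents therefore keeps all of them while it remains in $U$, and it can be deleted only by rule (i).

Suppose $v=\max U$ is late. If $v$ has a good pair, rule (i) applies to it by Lemma 1(b). Otherwise $v$ is a non-proxy sink with at most one parent, and rule (ii) applies. Thus all late attributes are deleted, and those in $R$ are firm. If $np>\log^2n$, only rule (i) is used while a late attribute remains, so $U$ stays ancestral during that period.

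*Output.* Let $c$ be the next proxy deleted after the proxy $d$. Suppose a split pair $x,y$ for $c,d$ satisfies
$$x\perp_{D'}y\mid U_g\setminus\{x,y\}\quad\text{for some }U_g\ni d.\tag{1}$$
By Lemma 1(c), $x,y\in B(d)\subseteq R$. So $d$ is output and $c$ is a candidate. No other proxy is a candidate, since it is deleted after $c$ and the parents $x,y$ are private.

Suppose a non-proxy $e$ is a candidate. It was not pendant, because $x$ and $y$ keep at least two parents while present. So it was a sink with $x$ or $y$ in its family. Then $e$ is late and lies in $B(d)\subseteq R$. By Lemma 5(a), $B(e)$ contains a parent outside $R$, a contradiction. Hence (1) implies that both $c$ and $d$ are output.

*Existence of (1).* If $np^2\le1$, apply Lemma 6(a) with $L=n$ to every pair of proxies, and take $U_g=V$. All proxies are then output.

If $np^2>1$, the proxies form a chain by Lemma 4(b), so they are deleted in decreasing order. Put $j=i^+$, $c=c_{j-1}$ and $d=c_j$, so that $c_i\in\{c,d\}$.

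- If $t_j>\omega$, then $U_d$ is ancestral, contains $W$ by Lemma 4(b), and contains no proper descendant of $d$. Lemmas 6(b) and 1(b) give (1).
- If $t_j<\omega$, choose $\eta>0$ with $\lambda(\omega-t_j+\eta)<1$. Let $g$ be the first deleted member of $W\cup\{d\}$. The ancestral set $U_g$ contains $W\cup\{d\}$ and no proper descendant of $g$. By Lemma 4(b), all its members are at most $L=\min(n,\max W+\eta n)$. Lemmas 6(a) and 1(b) give (1).

(b) Put $j=i^+$, and choose $\eta>0$ so that $a=\omega-t_j-2\eta$ satisfies $\lambda a>1$. By Lemma 4(b), the proxies form a chain, and every attribute up to $\max W-\eta n$ lies in $\mathrm{An}(W)$.

The set $A=\mathrm{fa}(c_1)\cup\dots\cup\mathrm{fa}(c_j)$ has size at most $2knp$ w.h.p., and it is independent of the edges into later attributes. Given such an $A$, the expected number of its pairs with no common child in $(c_j,\max W-\eta n]$ is at most
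$$4k^2\,n\,(np^2)\,e^{-anp^2}\longrightarrow0.$$
Thus $A$ is a clique of $H_{D'}(\mathrm{An}(W))$. Lemma 3, with $T=\{c_i,c_j\}$, gives an explanation in which $c_i$ is not a proxy.

(c) Now $R$ itself is such a clique. Apply Lemma 3 to $c_1,\dots,c_k$ in turn. No step changes ancestry or $H_{D'}$, and no step enlarges $R$. □

**Corollary 1.** *Choose $C$ and $W$ independently and uniformly, with fixed sizes $k\ge2$ and $m\ge1$. All proxies are $D$-certified w.h.p. iff $\mu\le1$. All proxies are certified w.h.p. iff $\lambda\le1$.*

**Proof.** Couple the positions so that $t_1<\dots<t_k$ are the order statistics of independent uniform variables on $[0,1]$, and $\omega$ is the maximum of $m$ further ones. The boundary cases of Theorems 2 and 3 have probability zero. By dominated convergence, the two probabilities tend to
$$\Pr\big(\mu\max_i\Delta_i<1\big)\qquad\text{and}\qquad\Pr\big(\lambda(\omega-t_2)<1\big).\tag{2}$$
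Both $\max_i\Delta_i$ and $\omega-t_2$ are almost surely below one and have essential supremum one. □

The second threshold is caused entirely by selection. If $W=\emptyset$, Theorem 3(a) applies at every density allowed by Assumption 1.

Tests of the form $x\perp F\mid Z$, which compare the two datasets directly, do not move this threshold. To see this, treat $F$ as one more observed proxy with parents $W$. In Theorem 3(b) with $i<k$, it descends from $c_{i+1}$. The set $T$ of Lemma 3 is then unchanged, and the same explanation survives.

### 3.3. Worst-Case Complexity

Algorithm 1 is sound on all graphs and complete on random ones. We now show that an efficient algorithm cannot be complete on all graphs unless P = NP.

**Theorem 4.** *Given a model and an attribute, deciding whether the attribute is certified is coNP-complete. For every fixed $\epsilon>0$, it is NP-hard to approximate the smallest number of proxies in an explanation within a factor $n^{1-\epsilon}$. Both statements hold for input models with $|W|=2$.*

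**Proof.** The answers on each dataset are represented by a maximal ancestral graph computable in polynomial time [4]. Markov equivalence of such graphs is decidable in polynomial time [5]. An explanation can therefore be verified, which gives membership in coNP.

We reduce from 3-colorability of planar graphs, which is NP-complete [6]. Let $\Gamma$ be planar with at least three vertices, and compute a proper 4-coloring in polynomial time [7].

*Construction.* Define an undirected graph $H$ as follows.

- Take a hub $v$ and a nonempty set $K$, and make $K\cup\{v\}$ a clique.
- For each $j\in V(\Gamma)\cup\{0\}$, add a five-cycle $v,a'_j,a_j,b_j,b'_j$.
- Add vertices $h_1,\dots,h_4$ and the following *loose* edges:
  - $a'_0b'_0$, $h_4a_0$ and $h_4b_0$;
  - $h_ia_j$ and $h_ib_j$, for all $i$ and all $j\in V(\Gamma)$;
  - all edges between $\{a_j,b_j\}$ and $\{a_l,b_l\}$, for distinct nonadjacent $j,l\in V(\Gamma)$.
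- For each loose edge, add a *key* adjacent to its two ends.
- Add a four-cycle $q_1q_2q_3q_4$, and make $q_1$ and all the keys a clique.

We use two models, which share $W=\{q_3,q_4\}$ and the following edges. Each key is a child of the ends of its loose edge, and $q_1$ is a child of every key. We have $q_1\to q_2\to q_3$ and $q_1\to q_4$. For $j\in V(\Gamma)$, we have $v\to a'_j\to a_j$ and $v\to b'_j\to b_j$.

The input model $M$ also has $a'_0\to a_0\to b_0\to b'_0\to v$ and $a'_0\to v$. The parents of $h_i$ are the $a_j,b_j$ with $j$ of color $i$. The clique $K\cup\{v\}$ is oriented acyclically with $v$ first. Every attribute is a proxy, so every population test reports dependence.

The graph $H_{D'}(V)$ equals $H$. Every ancestral $U\supseteq W$ contains $V\setminus K$ and has $H_{D'}(U)=H[U]$. The neighborhood of each member of $K$ is a clique, so omitting such members does not affect separation among the others. The complaint tests are therefore exactly separation in $H$.

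*If $\Gamma$ is 3-colorable, some explanation has no proxy in $K$.* Assign the parents of $h_1,h_2,h_3$ by a coloring that uses all three colors. Give $h_4$ the parents $a_0,b_0$, and use $v\to a'_0\to a_0$ and $v\to b'_0\to b_0$. Orient $K\cup\{v\}$ with $v$ last, and let $C=V\setminus K$.

Then $\mathrm{An}(W)=V$ and $H_{D'}(V)=H$, so this model explains $D'$. Every proxy descends from the proxy $v$, whose family contains $K$. Hence every $H_D(U)$ is complete, and the model explains $D$.

*If some explanation has a non-proxy $u\in K$, then $\Gamma$ is 3-colorable.* Work in that explanation. By Lemma 1(b), its families and its auditor set are cliques of $H$ that cover all edges of $H$. If an edge lies in no triangle, a clique that covers it is that edge alone.

Suppose families covered all four edges of the $q$-cycle. These edges lie in no triangle, so they would have distinct heads and form a directed cycle. Hence the auditor set is one of these edges, and families cover all other edges.

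Every population test reports dependence. If $z$ does not descend from $u$, Lemma 1(c) applied to $\mathrm{An}(\{u,z\})$ shows that $z$ is a parent of $u$. So every attribute outside $K\cup\{v\}$ descends from $u$, and hence from the cut vertex $v$. In particular, $v$ has no parent outside $K$.

For $j\in V(\Gamma)$, the edges $va'_j$ and $a'_ja_j$ lie in no triangle. This forces $\mathrm{Pa}(a'_j)=\{v\}$ and then $\mathrm{Pa}(a_j)=\{a'_j\}$. The same holds for $b'_j,b_j$. Consequently, $a_jb_j$ must be covered by the family of some $h_i$. Give $j$ the color $i$. Families are cliques, so this coloring is proper.

It remains to exclude color 4. For this it suffices that $\mathrm{fa}(h_4)$ covers $a_0b_0$, since $a_0$ is adjacent to no other $a_j$. If it does not, then by symmetry we may assume $a_0\to b_0$. Then:

1. The edge $b_0b'_0$ lies in no triangle, so $\mathrm{Pa}(b'_0)=\{b_0\}$.
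2. The edge $vb'_0$ can now be covered only by $\mathrm{fa}(a'_0)$, so $b'_0\to a'_0$.
3. The edge $a'_0a_0$ lies in no triangle, so $a'_0\to a_0$.

This closes a directed cycle, a contradiction.

Thus a member of $K$ is certified iff $\Gamma$ is not 3-colorable. Finally, let $n_0=|V\setminus K|$ and choose $|K|=n_0^{\lceil2/\epsilon\rceil}$. The minimum number of proxies is at most $n_0$ if $\Gamma$ is 3-colorable, and at least $|K|$ otherwise. The ratio exceeds $n^{1-\epsilon}$ for large $n_0$. □

## 4. Numerical Illustration

We ran no experiments. The values below are exact limits from (2). For $k=2$ and $m=1$, these limits are $1-(1-1/\mu)^2$ for $\mu\ge1$, and $1-(1-1/\lambda)^3/3$ for $\lambda\ge1$.

**Table 2.** Limiting probability that both proxies are certified.

| Edge probability $p$ | Population only | With complaints |
|---|---|---|
| $\log n/n$ | 1 | 1 |
| $2\log n/n$ | 3/4 | 1 |
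| $\sqrt{\log n/n}$ | 0 | 1 |
| $\sqrt{2\log n/n}$ | 0 | 23/24 |
| Constant in $(0,1)$ | 0 | 2/3 |

At constant density and general $k,m$, all proxies are certified with limiting probability $(m+1)/\binom{k+m}{k}$. None is certified with limiting probability $m/(k+m)$. For five proxies and an auditor who reads two attributes, these values are $1/7$ and $2/7$.

## 5. Related Work

The complaint framework and the use of large conditioning sets to find proxies are due to Galhotra et al. [1]. Their Theorem 2 states that $O(n^2)$ tests identify the proxies when $p=o(n^{-1/2})$. If also $np\to\infty$, Lemma 6(a) gives two non-proxies that, given all other attributes, are dependent in $D$ and independent in $D'$. Their rule marks both as proxies. Algorithm 1 avoids such errors at the cost of more tests. Other work on proxy discrimination, such as [8,9], takes the causal graph or the protected attribute as given.

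Several of our tools come from causal discovery. Lemma 2 is the collider pattern by which FCI recognizes confounding [10], and Lemma 3 follows the inducing-path construction of ancestral graphs [4]. Rule (i) is a standard test for non-ancestry [10,11]. Recursive deletion appears in [12], and learning with few tests is studied in [13,14].

For random DAGs without hidden variables, Refs. [15,16] study the size of Markov equivalence classes. Ref. [17] gives lower bounds that also cover uniformly random mixed graphs. We know of no earlier density threshold for identifying the children of a hidden variable from a population and a selected sample.

Theorem 4 builds on the view of moral graphs as clique covers, whose recognition is NP-complete [18,19]. In our problem one consistent model is supplied, and the question concerns all the others. Wang and Zhou [20] recently proved hardness of orienting ancestral graphs under background knowledge. Our reduction uses no prescribed orientations and only one hidden confounder.

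## 6. Conclusions

On random causal graphs, complaints extend the range in which all proxies can be certified from $\log n/n$ to its square root. Beyond that point, the auditor's own selection can erase the evidence. A polynomial time algorithm recovers everything that remains, although the same task is intractable in the worst case.

Our results assume exact tests and no hidden confounder other than $S$. The thresholds also assume a fixed number of proxies. The negative results concern what CI answers entail, so parametric assumptions, other distributional constraints or a prior on graphs may reveal more. Finite-sample guarantees and a growing number of proxies remain open.

## References

1. Galhotra, S.; Shanmugam, K.; Sattigeri, P.; Varshney, K.R. Interventional fairness with indirect knowledge of unobserved protected attributes. *Entropy* **2021**, *23*, 1571.
2. Lauritzen, S.L.; Dawid, A.P.; Larsen, B.N.; Leimer, H.-G. Independence properties of directed Markov fields. *Networks* **1990**, *20*, 491–505.
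3. Pittel, B.; Tungol, R. A phase transition phenomenon in a random directed acyclic graph. *Random Struct. Algorithms* **2001**, *18*, 164–184.
4. Richardson, T.; Spirtes, P. Ancestral graph Markov models. *Ann. Stat.* **2002**, *30*, 962–1030.
5. Ali, R.A.; Richardson, T.S.; Spirtes, P. Markov equivalence for ancestral graphs. *Ann. Stat.* **2009**, *37*, 2808–2837.
6. Garey, M.R.; Johnson, D.S.; Stockmeyer, L. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* **1976**, *1*, 237–267.
7. Robertson, N.; Sanders, D.P.; Seymour, P.; Thomas, R. Efficiently four-coloring planar graphs. In Proceedings of STOC, 1996.
8. Kilbertus, N.; Rojas-Carulla, M.; Parascandolo, G.; Hardt, M.; Janzing, D.; Schölkopf, B. Avoiding discrimination through causal reasoning. arXiv:1706.02744.
9. Yeom, S.; Datta, A.; Fredrikson, M. Hunting for discriminatory proxies in linear regression models. arXiv:1810.07155.
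10. Spirtes, P.; Meek, C.; Richardson, T. An algorithm for causal inference in the presence of latent variables and selection bias. In *Computation, Causation, and Discovery*; AAAI Press, 1999.
11. Claassen, T.; Heskes, T. A logical characterization of constraint-based causal discovery. In Proceedings of UAI, 2011.
12. Mokhtarian, E.; Akbari, S.; Ghassami, A.; Kiyavash, N. A recursive Markov boundary-based approach to causal structure learning. In Proceedings of the KDD Workshop on Causal Discovery, 2021.
13. Shiragur, K.; Zhang, J.; Uhler, C. Causal discovery with fewer conditional independence tests. In Proceedings of ICML, 2024.
14. Franquesa Monés, M.; Zhang, J.; Uhler, C. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
15. Katz, D.; Shanmugam, K.; Squires, C.; Uhler, C. Size of interventional Markov equivalence classes in random DAG models. arXiv:1903.02054.
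16. Schmid, D.; Sly, A. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.
17. Jahn, E.; Eberhardt, F.; Schulman, L.J. Lower bounds on the size of Markov equivalence classes. arXiv:2506.20933.
18. Verma, T.; Pearl, J. Deciding morality of graphs is NP-complete. In Proceedings of UAI, 1993.
19. Li, Y.; Korb, K.; Allison, L. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707.
20. Wang, T.-Z.; Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476.
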